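# Short Proofs for Polynomial Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives elementary proofs for the theory of polynomial matrix completion of Fan, Zhang, and Udell. Their main theorem says that data generated analytically from a low-dimensional variable have a polynomial feature matrix that is entrywise close to low rank. We prove it with the same rank and constant by integrating one inequality, without a Taylor polynomial, a remainder formula, or a factorization. The constant is sharp, and the derivative in it must be measured in an operator norm rather than entrywise. Their second theorem gives a formula for the minimum number of parameters that determine the data. We prove by interpolation, without dimension theory, that this many linear measurements always suffice. We also show that the number is not minimal in general.

## Introduction

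Low-rank matrix completion (LRMC) uses linear relations among the columns of $\mathbf X\in\mathbb R^{m\times n}$ to fill in unobserved entries (Candès and Recht 2009). Columns on a curved manifold may satisfy few linear relations, but they can satisfy many polynomial ones. Polynomial matrix completion (PMC) therefore applies a polynomial feature map $\phi$ to each column and solves

$$
\underset{\hat{\mathbf X}}{\text{minimize}}\ \operatorname{rank}\phi(\hat{\mathbf X}),\quad\text{subject to agreement with the observations of }\mathbf X. \tag{1}
$$

Fan, Zhang, and Udell (2020), abbreviated FZU, support (1) with two theorems. The first, which we take as the main theorem, shows that $\phi(\mathbf X)$ is approximately low-rank. The second counts the parameters needed to determine $\mathbf X$ when the rank of $\phi(\mathbf X)$ is known.

**Related work** The established route to the first theorem is to expand the generating function in a multivariate Taylor series, factor the truncation into coefficients and monomials, and bound the remainder. Versions appear in Udell and Townsend (2019), Fan and Udell (2019), and Budzinskiy (2024). FZU's own proofs are in a supplement that is not part of the arXiv text. We have not seen it, so our comparison is with these arguments. The subspace we use, spanned by the derivatives at one point, is the Taylor subspace of reduced basis methods (see Porsching 1985).

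The count in the second theorem goes back to Ongie et al. (2017). Ongie et al. (2021) observed that the sampling arguments based on it, including FZU's, are not rigorous, partly because feature subspaces are not in general position. Breiding et al. (2021) and Gesmundo, Grosdos, and Uschmajew (2025) use algebraic geometry to identify points of a variety $V$ from $\dim V+1$ generic measurements. We borrow the projection step from the classical proof of Noether normalization. We combine it with interpolation by a homogeneous polynomial, as in the polynomial method (Dvir 2009).

**Contributions** We provide 1) a proof of the main theorem at full strength from the chain rule and the fundamental theorem of calculus; 2) a short proof that the count in the second theorem is sufficient for every matrix; and 3) examples showing the limits of both statements. The saving in 1) is modest, because the Taylor route is already short and rests on the same calculus. The second theorem, stated by FZU as an equality, is false whether a parameter means an entry or a linear measurement. We therefore prove only its upper bound, for linear measurements.

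**Notation**

| Symbol | Meaning |
|---|---|
| $\mathbf y_j$ | column $j$ of $\mathbf Y$ |
| $\Vert\mathbf Y\Vert_\infty$ | largest absolute entry of a matrix or vector |
| $\partial^\mu g$ | partial derivative with multi-index $\mu$ |
| $g^{(k)}(\mathbf z)[\mathbf u]$ | $\frac{d^k}{dt^k}g(\mathbf z+t\mathbf u)$ at $t=0$ |
| $\Vert g^{(k)}(\mathbf z)\Vert_\infty$ | $\max_{\Vert\mathbf u\Vert_\infty\le1}\Vert g^{(k)}(\mathbf z)[\mathbf u]\Vert_\infty$ |

## Polynomial Matrix Completion (PMC)

We work in the model of FZU. Complete proofs are in the supplementary material at the end of this paper.

**Assumption 1.** The columns of $\mathbf X\in\mathbb R^{m\times n}$ are $\mathbf x_j=f(\mathbf z_j)$, where $f:\mathbb R^d\to\mathbb R^m$ is analytic and $\Vert\mathbf z_j\Vert_\infty\le c_z$.

FZU also take $d\ll m\ll n$ and $\mathbf Z$ of full rank. We need neither condition.

**Definition 1.** Given $q\ge1$ and nonzero constants $c_\mu$, the feature map of order $q$ is
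$$
\phi(\mathbf x)=(c_\mu x_1^{\mu_1}\cdots x_m^{\mu_m})_{|\mu|\le q}\in\mathbb R^l,\qquad l=\tbinom{m+q}{q}.
$$
It acts on matrices column by column.

**Theorem 1** (FZU, Theorem 1). *Under Assumption 1, for every integer $q'\ge0$ some matrix $\mathbf\Phi$ of rank at most $\binom{d+q'}{q'}$ satisfies*
$$
\Vert\phi(\mathbf X)-\mathbf\Phi\Vert_\infty\le c_{q'}:=\frac{c_z^{q'+1}}{(q'+1)!}\max_{\Vert\mathbf z\Vert_\infty\le c_z}\Vert(\phi\circ f)^{(q'+1)}(\mathbf z)\Vert_\infty .
$$

The idea is to work modulo the span of the derivatives of $\phi\circ f$ at the origin up to order $q'$. Every constant of integration then disappears, so there is no expansion to keep track of.

FZU do not define the norm of a higher derivative. The norm in our table is at most the multilinear operator norm induced by $\ell_\infty$, so Theorem 1 holds for that reading too. For $d=1$, both equal the largest absolute entry. The next result rules out the entrywise reading for general $d$.

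**Proposition 1.** *Let $d\ge q'+1$ and $0<\varepsilon<1$. There is an instance with $c_z=c_{q'}=1$, in which all partial derivatives of $\phi\circ f$ of order $q'+1$ have entries in $\{0,1\}$, such that $\Vert\phi(\mathbf X)-\mathbf\Phi\Vert_\infty>\varepsilon$ whenever $\operatorname{rank}\mathbf\Phi\le\binom{d+q'}{q'}$.*

Thus the constant in Theorem 1 is sharp for $d\ge q'+1$. The entrywise reading would promise error $1/(q'+1)!$ on these instances, which is false for every $q'\ge1$.

We turn to the number of parameters. For any $\mathbf X\in\mathbb R^{m\times n}$, put
$$
\tilde d=\operatorname{rank}\phi(\mathbf X),\qquad \tilde r=\min\Big\{o\ge0:\tbinom{o+q}{q}\ge\tilde d\Big\}\le m,
$$
and let $J$ index $\tilde d$ independent columns of $\phi(\mathbf X)$. Theorem 2 of FZU asserts that the minimum number of parameters determining $\mathbf X$ among matrices of feature rank $\tilde d$ is
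$$
(m-\tilde r)\tilde d+n\tilde r=m\tilde d+(n-\tilde d)\tilde r. \tag{2}
$$
They do not define "parameter", and we take it to mean the value of a linear measurement. As in the usual count for LRMC, the choice of $J$ is not charged.

**Theorem 2.** *Fix $\mathbf X$, and let $\mathbf A\in\mathbb R^{\tilde r\times m}$ have independent standard Gaussian entries. With probability one, $\mathbf X$ is the only matrix $\hat{\mathbf X}$ satisfying*
$$
\operatorname{rank}\phi(\hat{\mathbf X})\le\tilde d,\qquad \hat{\mathbf x}_j=\mathbf x_j\ \ (j\in J),\qquad \mathbf A\hat{\mathbf x}_j=\mathbf A\mathbf x_j\ \ (j\notin J). \tag{3}
$$

The number of measurements in (3) is exactly (2), and they make $\mathbf X$ the unique solution of (1). No genericity of $\mathbf X$ is required.

**Remark 1.** The vector $\mathbf A\mathbf x_j$ yields $\binom{\tilde r+q}{q}\ge\tilde d$ linear equations for the $\tilde d$ coefficients of $\phi(\mathbf x_j)$. This count alone does not prove Theorem 2, since the system can be singular for every $\mathbf A$. Take $f(z)=(z,z^2,z^3)$, $q=3$, and more than ten distinct samples, so that $\tilde d=10$ and $\tilde r=2$. After an invertible recombination, the two measurements have degrees at most $3$ and $2$ in $z$. At most one of their ten monomials has degree above $7$, so the system has rank at most $9$.

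The count (2) is usually not the minimum.

**Proposition 2.** *Suppose $\tilde d<\binom{\tilde r+q}{q}$. Then Theorem 2 remains true if one row of $\mathbf A$ is deleted and a single independent Gaussian measurement of the whole matrix is added.*

This saves $n-\tilde d-1$ measurements for every $\mathbf X$ of that feature rank. The following examples show that the number of *entries* needed can lie on either side of (2). Both use $m=10$, $n=50$, and $q=2$.

**Example 1.** Let $f(z)=(z,z^2,\dots,z^{10})$, with distinct samples. Then $\tilde d=21$, $\tilde r=5$, and (2) equals $355$. Observe the columns in $J$. In any completion of feature rank at most $21$, their features span all the others, so every column obeys the relations $x_{i+1}=x_1x_i$. The first entry of each remaining column now determines $\mathbf X$. Hence $210+29=239$ entries suffice.

**Example 2.** Let $\mathbf X=[\mathbf I_{10},\mathbf 0]$. Then $\tilde d=11$, $\tilde r=4$, and (2) equals $266$. Changing any one entry of the zero block to $1$ preserves the set of distinct columns, and hence the feature rank. At least $400$ entries are therefore needed.

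## Generalization for multiple manifolds

Suppose each column is generated as in Assumption 1 by one of $k$ maps $f^{\{1\}},\dots,f^{\{k\}}$, with corresponding constants $c_{q'}^{\{i\}}$.

**Corollary 1.** *Some $\mathbf\Phi$ of rank at most $k\binom{d+q'}{q'}$ satisfies $\Vert\phi(\mathbf X)-\mathbf\Phi\Vert_\infty\le\max_i c_{q'}^{\{i\}}$. If the maps are polynomials of degree at most $\alpha$, then $\operatorname{rank}\phi(\mathbf X)\le k\binom{d+\alpha q}{\alpha q}$.*

This recovers FZU's bounds on the feature rank of polynomial data. Theorem 2 assumes no model and applies unchanged.

## Conclusion

We derived the low-rank approximation theorem of PMC from one integral inequality and showed that its constant is sharp. We also proved that the parameter count of FZU is always sufficient for linear measurements, although it is not minimal in general. These arguments do not determine the sample complexity of (1) for randomly observed entries.

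## Supplementary material

### Proof of Theorem 1

Let $g=\phi\circ f$ and $U=\operatorname{span}\{\partial^\mu g(\mathbf 0):|\mu|\le q'\}$, so that $\dim U\le\binom{d+q'}{q'}$. The distance $N(\mathbf y)=\min_{\mathbf u\in U}\Vert\mathbf y-\mathbf u\Vert_\infty$ is a seminorm that vanishes on $U$.

Fix $j$ and put $\gamma(t)=g(t\mathbf z_j)$ for $0\le t\le1$. For $k\le q'$, the chain rule gives $\gamma^{(k)}(0)\in U$, and hence
$$
N\big(\gamma^{(k)}(t)\big)=N\Big(\int_0^t\gamma^{(k+1)}(s)\,ds\Big)\le\int_0^tN\big(\gamma^{(k+1)}(s)\big)\,ds. \tag{4}
$$
Since $\gamma^{(q'+1)}(t)=g^{(q'+1)}(t\mathbf z_j)[\mathbf z_j]$, the definition of $c_{q'}$ gives $N(\gamma^{(q'+1)}(t))\le(q'+1)!\,c_{q'}$. Applying (4) for $k=q',\dots,0$ yields $N(\gamma(t))\le c_{q'}t^{q'+1}$. Take column $j$ of $\mathbf\Phi$ to be a point of $U$ nearest to $\gamma(1)=\phi(\mathbf x_j)$. ∎

### Proof of Proposition 1

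Let the $\mathbf z_j$ run over a grid $T^d$, where the finite set $T\subset[-1,1]$ contains $\pm1$ and has at least $q'+2$ points. Let the $R=\binom{d+q'}{q'}$ rows of $\mathbf P$ list the values on the grid of the monomials of degree at most $q'$. These rows are independent, so there is $\kappa>0$ with $\Vert\mathbf a^T\mathbf P\Vert_\infty\ge\kappa\Vert\mathbf a\Vert_1$ for all $\mathbf a$. Let the row $\mathbf h^T$ list the values of $h(\mathbf z)=z_1\cdots z_{q'+1}$.

Let $f$ consist of the nonconstant monomials of degree at most $q'$, followed by $h$. Take $q=1$ and choose the $c_\mu$ so that
$$
\phi(\mathbf X)=\begin{bmatrix}L\mathbf P\\ \mathbf h^T\end{bmatrix},\qquad L>\frac{2}{\kappa(1-\varepsilon)}.
$$
Only $h$ contributes to derivatives of order $q'+1$. Its partial derivatives of that order are $0$ or $1$, and $h^{(q'+1)}(\mathbf z)[\mathbf u]=(q'+1)!\,h(\mathbf u)$. Thus $c_{q'}=1$.

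Suppose $\mathbf\Phi$ has rank at most $R$ and error at most $\varepsilon$. It has a left null vector $(\mathbf a,b)$ with $\Vert\mathbf a\Vert_1+|b|=1$, so
$$
\Vert L\mathbf a^T\mathbf P+b\mathbf h^T\Vert_\infty\le\varepsilon. \tag{5}
$$
Multiply this row entrywise by $h$ and average over the vertices $\{\pm1\}^d$. Each monomial of degree at most $q'$ omits one of $z_1,\dots,z_{q'+1}$ and so contributes zero. The average is therefore $b$, which gives $|b|\le\varepsilon$ and $\Vert\mathbf a\Vert_1\ge1-\varepsilon$. Now (5) implies $L\kappa(1-\varepsilon)\le\varepsilon+|b|\le2$, a contradiction.

Here $\mathbf Z$ has full rank and $R\le\min\{l,n\}$. Appending zero coordinates to $f$ and enlarging $T$ also gives $d\ll m\ll n$, so all of FZU's hypotheses can be met. ∎

### Proof of Theorem 2

Let $S$ be the column space of $\phi(\mathbf X)$ and $V=\{\mathbf y\in\mathbb R^m:\phi(\mathbf y)\in S\}$. The first two conditions in (3) put every column of $\hat{\mathbf X}$ in $V$. It suffices to show, for each fixed $\mathbf x\in V$, that almost surely $V\cap(\mathbf x+\ker\mathbf A)=\{\mathbf x\}$.

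*Interpolation.* We claim that for any $\mathbf B\in\mathbb R^{s\times m}$ with $s>\tilde r$, some nonzero homogeneous polynomial $F$ of degree $q$ satisfies
$$
F(\mathbf B(\mathbf y-\mathbf x))=0\quad\text{for all }\mathbf y\in V. \tag{6}
$$
Extend $\phi(\mathbf x)\ne\mathbf 0$ to a basis $\phi(\mathbf x),\phi(\mathbf y_2),\dots,\phi(\mathbf y_{\tilde d})$ of $S$. Since $F$ has $\binom{s-1+q}{q}\ge\tilde d$ coefficients, we can choose $F\neq0$ so that (6) holds at the $\tilde d-1$ points $\mathbf y_i$. It holds at $\mathbf x$ by homogeneity. The left side of (6) is a linear function of $\phi(\mathbf y)$, so it vanishes on all of $V$.

*Projection.* Let $\mathbf v_1,\mathbf v_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^m$, and let $K_i=\operatorname{span}\{\mathbf v_1,\dots,\mathbf v_i\}$. Both $K_{m-\tilde r}$ and $\ker\mathbf A$ are uniformly distributed subspaces of dimension $m-\tilde r$. It is therefore enough to show by induction that almost surely $V\cap(\mathbf x+K_i)=\{\mathbf x\}$ for $i\le m-\tilde r$. The case $i=0$ is trivial.

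For $i<m-\tilde r$, condition on $K_i$. Choose a surjective $\mathbf B\in\mathbb R^{(m-i)\times m}$ with kernel $K_i$, and take $F$ from (6). A nonzero polynomial vanishes only on a null set, so $F(\mathbf B\mathbf v_{i+1})\ne0$ almost surely. If $\mathbf y=\mathbf x+\mathbf w+t\mathbf v_{i+1}$ lies in $V$, with $\mathbf w\in K_i$, then (6) reads
$$
t^qF(\mathbf B\mathbf v_{i+1})=0.
$$
Hence $t=0$, and the induction hypothesis gives $\mathbf y=\mathbf x$. ∎

### Proof of Proposition 2

Keep $V$ and $K_i$ as above, and note that the hypothesis forces $\tilde r\ge1$. We show by induction, for $i\le m-\tilde r+1$, that almost surely every translate of $K_i$ meets $V$ in a finite set. The case $i=0$ is trivial.

For $i\le m-\tilde r$, condition on $K_i$ and choose a surjective $\mathbf B$ with kernel $K_i$. Since $\binom{m-i+q}{q}>\tilde d$, some nonzero polynomial $G$ of degree at most $q$ vanishes at $\mathbf B\mathbf x_j$ for all $j\in J$. As before, $G(\mathbf B\mathbf y)=0$ on $V$. Almost surely, the top-degree part of $G$ is nonzero at $\mathbf B\mathbf v_{i+1}$. Then, for every $\mathbf a$, the polynomial $t\mapsto G(\mathbf B\mathbf a+t\mathbf B\mathbf v_{i+1})$ has at most $q$ roots. So $V\cap(\mathbf a+K_{i+1})$ lies in at most $q$ translates of $K_i$ and is finite.

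Thus, when $\mathbf A$ has $\tilde r-1$ rows, almost surely only finitely many matrices satisfy (3). An independent Gaussian linear functional almost surely takes distinct values on them. ∎

### Proof of Corollary 1

Apply Theorem 1 to each of the $k$ groups of columns and add the ranks. For polynomial maps, take $q'=\alpha q$, so that every $c_{q'}^{\{i\}}$ is zero. ∎
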